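# A SHARP COMPLEXITY EXPONENT FOR HÖLDER CONTINUOUS FEASIBLE DIRECTION FORMULAS WITH FINITE ENTRY

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine how much speed a class of feasible direction methods must give up in order to become feasible after finitely many iterations. The methods use backtracking, and their direction is a fixed function of the current gradients and constraint values that is $\sigma$-Hölder in the latter. Suppose that every bounded run becomes feasible on every problem with $\nu$-Hölder gradients satisfying a linear independence assumption. We prove that the method then needs $\Omega(\varepsilon^{-\kappa})$ iterations to reach accuracy $\varepsilon$ on one convex quadratic program in the plane, where
$$\kappa=\max\Big\{0,\ \min\Big\{\frac{\sigma(1+\nu)}{2\nu}-1,\ \sigma-\frac12\Big\}\Big\}.$$
A new generalized projection algorithm in the class has this finite entry property. From feasible starts, it attains the bound up to a factor $\log^2(1/\varepsilon)$ on regular smooth convex inequality constrained problems with compact level sets and quadratic growth. Finally, we show that the algorithm of Jian, Guo and Yang has the property exactly when its parameters satisfy $r>1$, $\nu\xi>1$ and $p(1+\xi)>1$, and that it then never attains the exponent $\kappa$.

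**Key words:** *generalized projection; strongly sub-feasible directions; finite entry; complexity lower bound*

**Mathematics Subject Classification:** *90C30, 90C60, 65K10*

## 1 Introduction

We study the problem
$$\min f_0(x)\quad\text{s.t.}\quad f_j(x)\le0,\ j\in L_1;\qquad f_j(x)=0,\ j\in L_2,\tag{1.1}$$
where $x\in R^n$, $L=L_1\cup L_2=\{1,\dots,m\}$ and all functions are continuously differentiable. Following Mayne and Polak [7], a method of feasible directions treats it through the auxiliary problem
$$\min F(x;c)=f_0(x)-c\sum_{j\in L_2}f_j(x)\quad\text{s.t.}\quad x\in X^+=\{x: f_j(x)\le 0,\ j\in L\}.\tag{1.2}$$

The combined Phase I–Phase II methods of Polak, Trahan and Mayne [10] accept a starting point outside $X^+$. Polak and He [9] gave a linearly convergent version with a single direction rule, in which a parameter steers the approach to feasibility. The strongly sub-feasible methods of Jian [2] also preserve every inequality that is already satisfied. Recently, Li and Milz [5] obtained an $O(\varepsilon^{-2})$ bound for approximate stationarity and approximate feasibility from infeasible starts.

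A stronger requirement is *finite entry*: some iterate lies in $X^+$. For systems of inequalities without an objective, finite methods were given by Mayne, Polak and Heunis [8]. Jian, Guo and Yang [4] obtained finite entry for (1.1) from a single generalized projection formula with parameters $p,r,\xi>1$, assuming twice differentiable constraints and an isolated accumulation point. We call their method Algorithm A. Its direction is damped by the $\xi$-th power of an optimality measure, and we shall see that it therefore needs $\Omega(\varepsilon^{-\xi})$ iterations on a very simple problem. Later SQP methods, such as [3], combine finite entry with superlinear convergence, using a fractional power of the constraint violation, Hessian approximations and correction steps.

This leaves the question of how much damping a single first-order formula really needs. We know of no earlier lower bound for this question. Our main results are as follows.

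- For memoryless backtracking methods that are $\sigma$-Hölder in the constraint values, finite entry on problems with $\nu$-Hölder gradients forces the complexity $\Omega(\varepsilon^{-\kappa})$ on a fixed quadratic program (Theorem 5.4). For Lipschitz formulas, $\kappa=\min\{(1-\nu)/(2\nu),1/2\}$.
- An explicit strongly sub-feasible formula has finite entry and attains this exponent on the smooth convex problems of Section 4 (Theorems 3.2 and 4.1).
- For $\sigma=\nu=1$, the complexity of Algorithm A on those problems can be improved to $W(\varepsilon)\log(1/\varepsilon)$, with $W\to\infty$ as slowly as desired. No method of the class with finite entry achieves $O(\log(1/\varepsilon))$.
- The parameter region in which Algorithm A has finite entry is determined exactly, with no isolatedness assumption (Theorem 6.1).

The projection matrices and the line search below are adapted from [4], and the fractional power of the violation is borrowed from methods such as [3]. The rate analysis follows the error bound approach of Luo and Tseng [6]. Interpolating a function along a prescribed run is a known source of worst-case examples [1]. Here the formula is arbitrary, so the run has to be found by a fixed point argument.

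## 2 Description of Algorithm

We write $g_j=\nabla f_j$, $A=(g_j,\ j\in L)$ and $\varpi=(1,\dots,1)^T$, and we often omit the argument $x$. Let
$$\psi=\max\{0,f_j,\ j\in L\},\qquad \delta_j=\min\{|f_j|,\ \psi-f_j\},\qquad \varsigma=\max\{0,-\max_{j\in L} f_j\}.$$
Let $D=\mathrm{diag}(D_j)$, where $D_j=\delta_j$ for $j\in L_1$ and $D_j=0$ for $j\in L_2$. The class $C^{1,\nu}$ consists of the functions with locally $\nu$-Hölder gradients. The letters $C$ and $\gamma$ denote positive constants that may change from line to line. The following assumption is the one used in [4].

**Assumption A1** *For each $x\in R^n$, the vectors $\{g_j(x):D_j(x)=0\}$ are linearly independent.*

**Definition 2.1.** A method has *property* $(E_\nu)$ if, on every problem with $C^{1,\nu}$ data satisfying A1, each of its bounded runs contains a point of $X^+$.

Fix $\sigma,\nu\in(0,1]$ and put
$$q=\sigma(1+\nu)/\nu,\qquad \kappa=\max\{0,\min\{q/2-1,\ \sigma-1/2\}\}.$$
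Under A1, the matrix $A^TA+D$ is positive definite. Define
$$M=(A^TA+D)^{-1},\quad Q=MA^T,\quad \pi=-Qg_0,\quad \hat\pi=-Q\nabla F,\quad \ell=\nabla F+A\hat\pi.\tag{2.1}$$
For $j\in L_2$, the vector $Qg_j$ is the $j$-th unit vector. Hence $\hat\pi_j=\pi_j$ on $L_1$, $\hat\pi_j=\pi_j+c$ on $L_2$, and $\ell=g_0+A\pi$. Direct multiplication gives
$$A^T\ell=-D\hat\pi,\qquad \nabla F^T\ell=\|\ell\|^2+\hat\pi^TD\hat\pi,\qquad A^TQ^T=I-DM.\tag{2.2}$$

Let $h:R\to R$ be odd, nondecreasing and locally Lipschitz, with $0<h(t)\le t$ for $t>0$. Put $\mu=1/(2+2\|\hat\pi\|_1)$ and
$$v_j=\min\{h(\hat\pi_j),\delta_j/2\},\qquad \rho_h=\|\ell\|h(\|\ell\|)+\hat\pi^Tv,$$
$$\bar d_h=-\frac{h(\|\ell\|)}{\|\ell\|}\,\ell+Q^T(v-\mu\rho_h\varpi),$$
where the quotient is read as $0$ if $\ell=0$. The subscript "id" refers to the choice $h(t)=t$. The algorithm uses a function $h$ with
$$h(t)=o(t^{q-1})\quad(t\downarrow0),\tag{2.3}$$
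in one of two forms.

**Form I.** Set $(\bar d,\rho)=(\bar d_h,\rho_h)$ and $\theta=1$.

**Form II.** Set $(\bar d,\rho)=\theta\,(\bar d_{\rm id},\rho_{\rm id})$, where $\theta=0$ if $\bar d_{\rm id}=0$, and otherwise
$$\theta=\min\Big\{1,\ \frac{h(\|\bar d_{\rm id}\|)+\varsigma^\sigma}{\|\bar d_{\rm id}\|}\Big\}.$$

In both forms, the search direction and the optimality measure are
$$d=\bar d-2\psi^\sigma Q^T\varpi,\qquad \Lambda=\mu\rho+\psi^\sigma.\tag{2.4}$$

**Lemma 2.2.** *Suppose that A1 holds, $c$ is fixed and $x$ ranges over a compact set. Then:*

(i) *$\rho$ is nonnegative and continuous, and $d$ is a locally $\sigma$-Hölder function of the constraint values and the gradients. If $\Lambda=0$ and $\hat\pi_j>0$ on $L_2$, then $x$ is a KKT point of (1.1).*

(ii) *$\nabla F^T\bar d\le-\rho/2$ and $\|\bar d\|^2\le C\theta\rho$.*

(iii) *$g_j^Td\le-\Lambda-\psi^\sigma+\Gamma\delta_j$ for all $j\in L$, with $0\le\Gamma\le C(\theta+\psi^\sigma)$.*

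(iv) *Along any sequence outside $X^+$ with $\Lambda\to0$, we have $\|d\|=o(\Lambda^{1-1/q})$. If $\sigma=1$, then also $\Gamma\le1$ eventually.*

*Only part (iv) uses (2.3).*

*Proof.* (i) We have $\hat\pi_jv_j\ge0$ and $|v_j|\le h(|\hat\pi_j|)\le|\hat\pi_j|$. Therefore
$$h(\|\ell\|)^2+\|v\|^2\le\rho_h.\tag{2.5}$$
By (2.2),
$$\nabla F^T\bar d_h\le-\rho_h+\mu\rho_h\varpi^T\hat\pi\le-\rho_h/2.\tag{2.6}$$
Thus $\bar d_{\rm id}=0$ implies $\rho_{\rm id}=0$, so $\rho$ is continuous in both forms.

In Form II, $\bar d$ is the projection of $\bar d_{\rm id}$ onto the ball of radius $h(\|\bar d_{\rm id}\|)+\varsigma^\sigma$. Hence $d$ is built from locally Lipschitz operations and the two powers $\psi^\sigma$ and $\varsigma^\sigma$.

If $\Lambda=0$, then $\psi=0$, $\ell=0$, $\hat\pi\ge0$ and $\hat\pi_jf_j=0$ for all $j$. When $\hat\pi_j>0$ on $L_2$, these relations give the KKT conditions of (1.1).

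(ii) This follows from (2.5), (2.6) and the boundedness of $Q$ and $\rho_h$.

(iii) Since $D_j\le\delta_j$ and $v_j\le\delta_j/2$, the identities (2.2) give
$$g_j^T\bar d_h\le-\mu\rho_h+\Gamma_h\delta_j,\qquad \Gamma_h=\tfrac12+C\frac{h(\|\ell\|)}{\|\ell\|}+C\sqrt{\rho_h}.$$
The last term of $d$ contributes at most $-2\psi^\sigma+C\psi^\sigma\delta_j$. Take $\Gamma=\Gamma_h+C\psi^\sigma$ in Form I and $\Gamma=\theta\Gamma_{\rm id}+C\psi^\sigma$ in Form II.

(iv) If $q<2$, then $\|d\|\le C\sqrt\Lambda$ suffices. Let $q\ge2$. If $t>0$, $0\le w\le h(t)$ and $wt\le C\Lambda$, then
$$w^q=(wt)^{q-1}\frac{w}{t^{q-1}}\le(C\Lambda)^{q-1}\min\Big\{\frac{h(t)}{t^{q-1}},\ \frac{C\Lambda}{t^q}\Big\}.$$
By (2.3), the minimum tends to zero uniformly in $t$ as $\Lambda\to0$. So $w=o(\Lambda^{1-1/q})$.

In Form I, apply this to the pairs $(w,t)=(h(\|\ell\|),\|\ell\|)$ and $(|v_j|,|\hat\pi_j|)$. In Form II we have $\varsigma=0$, and we apply it to $(\|\bar d\|,\|\bar d_{\rm id}\|)$, whose product is at most $C\rho$. The remaining terms of $d$ are $O(\Lambda)$.

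If $\sigma=1$, then $q\ge2$ and $h(t)=o(t)$. In Form I, $\ell\to0$, so $\Gamma\to1/2$. In Form II, $\|\bar d_{\rm id}\|h(\|\bar d_{\rm id}\|)\le C\rho\to0$, so $\bar d_{\rm id}\to0$, $\theta\to0$ and $\Gamma\to0$. □

**Algorithm B** Parameters: $\alpha,\beta\in(0,1)$, $c_{-1}>0$, the function $h$ and the form. Data: $x^0\in R^n$. Set $k=0$.

**Step 1** (Penalty parameter). If $L_2\neq\emptyset$ and $c_{k-1}<1+\max_{j\in L_2}|\pi_j(x^k)|$, set $c_k=2+\max_{j\in L_2}|\pi_j(x^k)|$. Otherwise set $c_k=c_{k-1}$.

**Step 2** (Direction). Compute $d^k$ and $\Lambda_k$ from (2.4). Stop if $\Lambda_k=0$.

**Step 3** (Line search). Let $\lambda_k$ be the first $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that
$$f_j(x^k+\lambda d^k)\le0\quad\text{for all } j\in L\text{ with }f_j(x^k)\le0,\tag{2.7}$$
$$\psi(x^k+\lambda d^k)\le\max\{0,\ \psi(x^k)-\alpha\lambda\Lambda_k\},\tag{2.8}$$
$$F(x^k+\lambda d^k;c_k)\le F(x^k;c_k)-\alpha\lambda\Lambda_k\quad\text{if }\psi(x^k)=0.\tag{2.9}$$

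**Step 4** (Update). Set $x^{k+1}=x^k+\lambda_kd^k$, increase $k$ by one, and return to Step 1.

**Lemma 2.3.** *In the setting of Lemma 2.2, let the data be $C^{1,\tau}$ for some $\tau\in(0,1]$. If $\Lambda>0$, the line search ends with*
$$\lambda\ge\gamma\min\{1,\ (\Lambda/\|d\|^{1+\tau})^{1/\tau}\}.$$
*This holds whether or not $h$ satisfies (2.3).*

*Proof.* For $\lambda\le1$ with $\lambda\Gamma\le1$, Lemma 2.2(iii) gives
$$f_j(x+\lambda d)\le f_j+\delta_j-\lambda(\Lambda+\psi^\sigma)+C\lambda^{1+\tau}\|d\|^{1+\tau}.\tag{2.10}$$
Here $f_j+\delta_j\le\psi$, and $f_j+\delta_j=0$ when $f_j\le0$. If $\psi=0$, then also $\nabla F^Td\le-\rho/2\le-\Lambda$. Hence (2.7)–(2.9) hold once $C\lambda^\tau\|d\|^{1+\tau}\le(1-\alpha)\Lambda$. Since $\Gamma$ is bounded, the estimate follows. □

## 3 Global Convergence and Finite Entry

**Theorem 3.1.** *Suppose that A1 holds and the data are $C^{1,\nu}$. If Algorithm B stops, it stops at a KKT point of (1.1). Along a bounded infinite run, $\Lambda_k\to0$ and every accumulation point is a KKT point of (1.1).*

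*Proof.* Step 1 ensures $\hat\pi_j\ge1$ on $L_2$, so the first claim follows from Lemma 2.2(i).

On a bounded run, $\pi(x^k)$ is bounded, and each change raises $c_k$ by at least one. Thus $c_k$ is eventually constant. If the run never enters $X^+$, then (2.8) gives $\sum\lambda_k\Lambda_k<\infty$. If it enters, it stays there, and (2.9) gives the same conclusion. Lemma 2.3 and the boundedness of $d^k$ now yield $\Lambda_k\to0$. Lemma 2.2(i) completes the proof. □

**Theorem 3.2.** *Algorithm B has property $(E_\nu)$.*

*Proof.* Suppose that a bounded run has $\psi_k=\psi(x^k)>0$ for all $k$. Then $\Lambda_k\to0$, and (2.8) gives $\alpha\lambda_k\Lambda_k<\psi_k$.

(Case 1) Let $\sigma<1$. By Lemma 2.3,
$$\lambda_k\Lambda_k\ge\gamma\min\{\Lambda_k,\ (\Lambda_k/\|d^k\|)^{(1+\nu)/\nu}\}.$$
Since $(1+\nu)/(\nu q)=1/\sigma>1$, Lemma 2.2(iv) shows that both terms of the minimum, divided by $\Lambda_k^{1/\sigma}$, tend to infinity. But $\Lambda_k^{1/\sigma}\ge\psi_k$, which is a contradiction.

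(Case 2) Let $\sigma=1$. Then $1-1/q=1/(1+\nu)$. By Lemma 2.2(iv), we may use (2.10) with $\lambda=1$ for large $k$. This gives
$$f_j(x^k+d^k)\le-\Lambda_k+o(\Lambda_k)<0,\qquad j\in L.$$
The unit step is therefore accepted and enters $X^+$, again a contradiction. □

## 4 Rate of Convergence

We measure speed on smooth problems, while finite entry is required on the whole class $C^{1,\nu}$.

**Assumption Q** *The set $L_2$ is empty, and all $f_j$ are convex and $C^{1,1}$. The solution set $X^*$ is nonempty, with optimal value $f^*$. Writing $G=f_0-f^*$, the set $\Omega=\{x\in X^+:G(x)\le1\}$ is compact, and $G(x)\ge\gamma\,\mathrm{dist}(x,X^*)^2$ on $\Omega$.*

For a given method and problem, let $N(\varepsilon)$ be the supremum over $x^0\in\Omega$ of the number of iterations needed to reach $G(x^k)\le\varepsilon$.

**Theorem 4.1.** *The form and the function $h$ can be chosen, depending only on $\sigma$ and $\nu$, so that Algorithm B satisfies*
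$$N(\varepsilon)=O(\varepsilon^{-\kappa}\log^2(1/\varepsilon))$$
*on every problem satisfying A1 and Q. If $q<2$, the bound improves to $O(\log(1/\varepsilon))$.*

*If $q=2$ and $W:(0,\infty)\to[1,\infty)$ is nonincreasing with $W(0+)=\infty$, then a choice depending on $W$ gives $N(\varepsilon)=O(W(\varepsilon)\log(1/\varepsilon))$.*

*Proof.* (1) *Basic estimates.* On $\Omega$ we have $\|d\|^2\le C\rho$. Lemma 2.3 with $\tau=1$ gives
$$\lambda_k\ge\gamma,\qquad G(x^{k+1})\le G(x^k)-\gamma\rho(x^k).\tag{4.1}$$
Applied to Form I with $h=\mathrm{id}$, this also shows that $\rho_{\rm id}\le CG$.

For the converse, take $v$ with $h=\mathrm{id}$ and put $u=\pi-v\ge0$. Then $u_j\delta_j\le2\pi_jv_j$ and $g_0+Au=\ell-Av$. Compare the convex function $f_0+\sum u_jf_j$ at $x$ and at a nearest solution. This gives
$$G\le\sum_j u_j\delta_j+\|\ell-Av\|\,\mathrm{dist}(x,X^*)\le2\rho_{\rm id}+C\sqrt{\rho_{\rm id}G}.$$
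Consequently,
$$\gamma G\le\rho_{\rm id}\le CG\quad\text{on }\Omega.\tag{4.2}$$
For $E=1,\frac12,\frac14,\dots$, call the iterations with $E/2<G(x^k)\le E$ a *stage*. Only the $O(\log(1/\varepsilon))$ stages with $E>\varepsilon$ matter.

(2) *Form I.* In a stage, (4.2) shows that one of the terms $\|\ell\|^2$ and $\pi_j\min\{\pi_j,\delta_j/2\}$ is at least $b^2$, where $b=\gamma\sqrt E$. The corresponding term of $\rho_h$ is then at least $bh(b)$. This is clear for $\ell$ and for $\pi_j<0$. For $\pi_j>0$ it follows from $\pi_j\ge b$ and $\pi_j\delta_j/2\ge b^2$. By (4.1), the length of the stage is at most
$$C\sqrt E/h(\gamma\sqrt E).\tag{4.3}$$

- If $q<2$, take $h=\mathrm{id}$. Then (4.3) is bounded.
- If $2\le q\le2\sigma+1$, take $h(t)=t^{q-1}/(1-\log t)$ on $(0,1]$ and $h(t)=t$ for $t\ge1$. Then (4.3) is at most $CE^{-\kappa}\log(2/E)$.
- If $q=2$ and $W$ is given, take $h(t)=\int_0^t ds/W(s)$. Then $t/(2W(t/2))\le h(t)\le t/W(t)$. So (2.3) holds, and (4.3) is at most $CW(\varepsilon)$ for $E>\varepsilon$ and small $\varepsilon$.

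(3) *Form II.* It remains to treat $q\ge2$ with $q>2\sigma+1$, where $\kappa=\max\{0,\sigma-1/2\}$. Use Form II with $h(t)=\min\{t,t^q\}$ for $t\ge0$.

By (4.1) and (4.2), the sum of $\theta$ over a stage is at most $C$. Fix a small $\theta_0\in(0,1)$. Only boundedly many iterations of the stage have $\theta>\theta_0$. So it suffices to bound the length of a block of consecutive iterations with $\theta\le\theta_0$.

In such a block, let $x^+$ denote the iterate following $x$. Lemma 2.2(ii) and (iii) give
$$\delta_j(x^+)\ge(1-C\theta)\delta_j+\lambda\rho(\mu-C\theta).$$
On $\Omega$ we have $\varsigma=\min_j\delta_j$. For $\theta_0$ small enough, there are therefore constants $C_1,\gamma_1>0$ with $C_1\theta_0\le1$ and
$$\varsigma(x^+)\ge(1-C_1\theta)\varsigma+2\gamma_1C_1\theta E.\tag{4.4}$$
By Lemma 2.2(ii) and (4.2), $\gamma E\le\|\bar d_{\rm id}\|\le C\sqrt E$. Since $\theta<1$, it follows that
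$$\theta\ge\gamma\,(E^{q-1}+\varsigma^\sigma E^{-1/2}).$$
While $\varsigma\le\gamma_1E$, we have $\varsigma^\sigma\ge\gamma\varsigma E^{\sigma-1}$, and (4.4) yields
$$\varsigma(x^+)\ge(1+\gamma E^{\sigma-1/2})\varsigma+\gamma E^q.$$
Thus $\varsigma$ reaches $\gamma_1E$ within $CE^{-\kappa}\log(2/E)$ iterations. By (4.4), it stays at or above this level for the rest of the block. From then on $\theta\ge\gamma E^{\sigma-1/2}$, so at most $CE^{-\kappa}$ further iterations occur in the block. Summing over the stages finishes the proof. □

## 5 Lower Bound

We now describe the class of methods. The conditions concern only problems with two variables $x=(z,s)$ and one inequality constraint.

**Definition 5.1.** A method $x^{k+1}=x^k+\lambda_kd^k$ belongs to $\mathcal M_\sigma$ if it stops only at KKT points and satisfies the following conditions on such problems.

(M1) The direction is $d^k=\Phi(f_1(x^k),g_0(x^k),g_1(x^k))$ for a fixed map $\Phi$. We write
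$$\Phi(u,(y,-1),(0,1))=-(Z(u,y),S(u,y)).$$

(M2) The functions $Z$ and $S$ are $\sigma$-Hölder in $u$ near $u=0$, uniformly for small $y>0$.

(M3) For $y>0$ and $u\ge0$, we have $S(u,y)>0$ and $S(0,y)<yZ(0,y)$. That is, the direction decreases an active or violated constraint, and on the boundary it also decreases the objective.

(M4) At an infeasible $x^k$, the step $\lambda_k$ is the first accepted one among $1,\beta,\beta^2,\dots$, where $\beta\in(0,1)$ is fixed. A trial point is rejected if it increases $f_1$. It is accepted if both $f_0$ and $f_1$ agree there with their linearizations at $x^k$. In all other cases the decision is arbitrary.

(M5) At a feasible $x^k$, the step $\lambda_k\in(0,1]$ preserves feasibility and does not increase $f_0$.

Algorithm B belongs to $\mathcal M_\sigma$ by Lemma 2.2. The formulas in Section 6 show that Algorithm A with $p,\xi\ge1$ belongs to $\mathcal M_1$.

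The next lemma shows that long tangential steps allow a run to be kept infeasible forever, even if they occur only at a very sparse set of scales. We use the Schauder–Tychonoff theorem in this form: a continuous self-map of a countable product of compact rectangles has a fixed point.

**Lemma 5.2.** *Let $K\ge1$, let $Y\subset(0,1)$ accumulate at $0$, and put $B_y=[0,y^{1/\nu}]\times[0,y^{1+1/\nu}]$. Suppose that for each $y\in Y$ there are a number $t_y\ge y^{1/\nu}/K$ and continuous functions $Z_y,S_y$ on $B_y$ with*
$$t_y\le Z_y\le Kt_y,\qquad 0<S_y\le Kyt_y.$$
*Then there are $y_k\in Y$, steps $\lambda_k\in\{\beta,\beta^2,\dots\}$, points $x^k=(z_k,s_k)\in B_{y_k}$ tending to $0$, a constant $H>0$ and $C^{1,\nu}$ functions*
$$f_0=\varphi(z)-s,\qquad f_1=s+H\max\{-z,0\}^{1+\nu},$$
*such that the following hold for all $k$, with $d^k=-(Z_{y_k},S_{y_k})(x^k)$:*

(i) *$x^{k+1}=x^k+\lambda_kd^k$, $f_1(x^k)=s_k>0$, $g_0(x^k)=(y_k,-1)$ and $g_1(x^k)=(0,1)$;*

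(ii) *at $x^{k+1}$, both functions agree with their linearizations at $x^k$;*

(iii) *$f_1(x^k+\lambda d^k)>f_1(x^k)$ for every $\lambda\ge\lambda_k/\beta$.*

*Proof.* (1) *The points.* Choose $y_k\in Y$ so that the numbers $w_k=y_k^{1/\nu}$ satisfy $w_{k+1}\le(1-\beta)w_k/(4K)$. Choose a power $\lambda_k$ of $\beta$ with
$$\beta w_k/(2K)<\lambda_kt_{y_k}\le w_k/(2K).$$
Both $B_{y_{k+1}}$ and the range of $\lambda_k(Z_{y_k},S_{y_k})$ lie in $\frac12B_{y_k}$. Hence
$$(x^k)_k\mapsto\big(x^{k+1}+\lambda_k(Z_{y_k},S_{y_k})(x^k)\big)_k$$
is a continuous self-map of $\prod_kB_{y_k}$. Take a fixed point. Then $z_k$ and $s_k$ decrease strictly to zero, and
$$\Delta_k:=z_k-z_{k+1}\ge\beta w_k/(2K).\tag{5.1}$$

(2) *The constraint.* The function $f_1$ equals $s$ on $z\ge0$, which gives its part of (i) and (ii). Let $\lambda\ge\lambda_k/\beta$ and $\zeta=\lambda Z_{y_k}(x^k)$. Then $\zeta\ge\Delta_k/\beta\ge w_k/(2K)$, so
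$$z_k=\Delta_k+z_{k+1}\le\beta\zeta+(1-\beta)\zeta/2.$$
The first coordinate of the trial point is therefore at most $-(1-\beta)\zeta/2$. Also $\zeta^\nu\ge y_k/(2K)$ and $\lambda S_{y_k}(x^k)\le Ky_k\zeta$. Thus
$$f_1(x^k+\lambda d^k)-f_1(x^k)\ge\Big(\frac{H(1-\beta)^2}{8K}-K\Big)y_k\zeta .$$
Any $H>8K^2/(1-\beta)^2$ gives (iii).

(3) *The objective.* Put $\varphi(0)=0$, $\varphi'(z)=z$ for $z\le0$, $\varphi'(z)=y_0$ for $z\ge z_0$, and
$$\varphi'(z_{k+1}+t\Delta_k)=y_{k+1}+(y_k-y_{k+1})(4t-3t^2),\qquad 0\le t\le1.$$
Then $\varphi'(z_k)=y_k$, and the mean of $\varphi'$ on $[z_{k+1},z_k]$ is also $y_k$. This proves the rest of (i) and (ii).

By (5.1), $y_k\le C\Delta_k^\nu$. For $z,z'\in[z_{k+1},z_k]$, we therefore have
$$|\varphi'(z)-\varphi'(z')|\le4y_k|z-z'|/\Delta_k\le C|z-z'|^\nu.$$
Between nodes, $y_k-y_l\le C\Delta_k^\nu\le C(z_k-z_l)^\nu$ for $k<l\le\infty$, where $y_\infty=z_\infty=0$. The triangle inequality now shows that $\varphi\in C^{1,\nu}$. □

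The problem so obtained satisfies A1, has a convex constraint, and has the origin as its only solution.

**Lemma 5.3.** *If a method in $\mathcal M_\sigma$ has property $(E_\nu)$, then $Z(0,y)=o(y^{q-1})$ as $y\downarrow0$.*

*Proof.* By (M3), $Z(0,y)>0$. Suppose that $Z(0,y)\ge\gamma y^{q-1}$ on a set $Y$ accumulating at $0$. For $(z,s)\in B_y$ we have $s^\sigma\le y^q\le CyZ(0,y)$. By (M2) and (M3), for small $y\in Y$,
$$|Z(s,y)-Z(0,y)|\le CyZ(0,y),\qquad 0<S(s,y)\le CyZ(0,y).$$
Since $q-1\le1/\nu$, Lemma 5.2 applies with $t_y=Z(0,y)/2$, $Z_y(z,s)=Z(s,y)$ and $S_y(z,s)=S(s,y)$.

By (M1) and (M4), the method started at $x^0$ generates exactly the points of that lemma. This run is bounded and never feasible, which contradicts $(E_\nu)$. □

Consider the following quadratic program, which satisfies A1 and Q:
$$\min\ \tfrac12z^2-s\quad\text{s.t.}\quad s\le0.\tag{5.2}$$

**Theorem 5.4.** *Let a method in $\mathcal M_\sigma$ have property $(E_\nu)$. Then, on the problem (5.2):*

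(i) *$N(\varepsilon)\ge\gamma\varepsilon^{-\kappa}$ for all small $\varepsilon$;*

(ii) *if $q=2$ and $\sigma>1/2$, in particular if $\sigma=\nu=1$, then $N(\varepsilon)/\log(1/\varepsilon)\to\infty$.*

*Proof.* Start at $(y,0)$ with $y>0$ small. By (M5), $z_k^2/2+|s_k|\le y^2/2$ for all $k$. As long as $z_k>0$, (M2) and Lemma 5.3 give
$$z_{k+1}\ge z_k-\eta(y)z_k^{q-1}-Cy^{2\sigma},\tag{5.3}$$
where $\eta(y)\to0$ as $y\downarrow0$. Accuracy $\varepsilon$ requires $z_k\le\sqrt{2\varepsilon}$.

(i) The case $\kappa=0$ is trivial. Otherwise $q>2$, and we take $y=4\sqrt\varepsilon$. The first coordinate must decrease by at least $y/2$. By (5.3),
$$N(\varepsilon)\ge\frac{1}{2(\eta(y)y^{q-2}+Cy^{2\sigma-1})}\ge\gamma\varepsilon^{-\kappa}.$$

(ii) Take $y=\varepsilon^{1/(1+2\sigma)}$, so that $y^{2\sigma}=o(\sqrt\varepsilon)$. While $z_k>\sqrt{2\varepsilon}$, the inequality (5.3) gives $z_{k+1}\ge(1-o(1))z_k$, uniformly in $k$ as $\varepsilon\to0$. Since $\log(y/\sqrt{2\varepsilon})\ge\gamma\log(1/\varepsilon)$, the claim follows. □

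Theorems 3.2, 4.1 and 5.4 together show that $\kappa$ is the optimal exponent, on problems satisfying A1 and Q, among the methods in $\mathcal M_\sigma$ with property $(E_\nu)$.

**Remark 1** (i) The lower bound does not cover direction rules with memory, rules that evaluate the constraints at extra points, or a discontinuous switch between two phases.

(ii) For $\nu=1$, the functions in Lemma 5.2 have Lipschitz gradients but are not twice differentiable. So Theorem 5.4(ii), and the necessity of $\xi>1$ below, are not claimed when finite entry is required only for $C^2$ data. The positive results do apply to $C^2$ data.

## 6 The Parameters of Algorithm A

We recall Algorithm A of [4], whose parameters satisfy $p>0$ and $r,\xi\ge0$. Put $\bar\delta_j=-f_j$ if $f_j\le0$, and $\bar\delta_j=\psi-f_j$ otherwise. In this section, (2.1) and (2.2) are used with $D_j=\bar\delta_j^{\,p}$ on $L_1$ and $D_j=0$ on $L_2$. The direction is
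$$d=\rho^\xi[-\ell+Q^T(v-\rho\varpi)]-r\psi Q^T\varpi,$$
where now
$$\rho=\frac{\|\ell\|^2+\sum_{j\in L_1}\max\{-\pi_j,\pi_jD_j\}+\sum_{j\in L_2}\hat\pi_j\bar\delta_j+\psi}{1+|\varpi^T\hat\pi|}.$$
For $j\in L_1$, $v_j=-1$ if $\pi_j<0$ and $v_j=D_j$ otherwise. For $j\in L_2$, $v_j=\bar\delta_j$.

At a point outside $X^+$, the unit step is taken if it enters $X^+$. In all other cases the algorithm backtracks on three tests: (2.7), then (2.8) with $\Lambda=\rho^{1+\xi}+r\psi$, and a test on $F$. The last test enforces descent on $X^+$ and is optional elsewhere.

We use two facts from [4].

- The test on $F$ holds whenever $F$ agrees with its linearization at the trial point. This is immediate from [4, Lemma 2.2(i) and (2.11)].
- On a bounded infinite run under A1, the penalty parameter is eventually constant, and every accumulation point is a KKT point at which $\rho=0$ [4, Lemmas 2.1(v), 3.2 and Theorem 3.5].

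**Theorem 6.1.** *For every choice of its remaining parameters, Algorithm A has property $(E_\nu)$ if and only if*
$$r>1,\qquad \nu\xi>1,\qquad p(1+\xi)>1.\tag{6.1}$$

*Proof.* *Sufficiency.* Suppose that a bounded run never enters $X^+$. The functions $D$ and $\rho$ are continuous at points of $X^+$. The second fact above therefore shows that $\rho\to0$ and $\psi\to0$ along the run, and that $M$ stays bounded. Put $\zeta=\rho^\xi+\psi$, so that $\|d\|\le C\zeta$.

Choose $p'$ with $1/(1+\xi)<p'<\min\{p,1\}$. By (2.2), the inequality $f_j\le\psi-\bar\delta_j$ and Young's inequality,
$$\begin{aligned}f_j(x+d)&\le-\rho^{1+\xi}-(r-1)\psi-\bar\delta_j+C\zeta\bar\delta_j^{\,p'}+C\zeta^{1+\nu}\\&\le-\rho^{1+\xi}-(r-1)\psi+C\zeta^{1/(1-p')}+C\zeta^{1+\nu}.\end{aligned}$$
Both exponents of $\zeta$ exceed $1+1/\xi$, so the last two terms are $o(\rho^{1+\xi}+\psi)$. The unit step eventually enters $X^+$, which is a contradiction.

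*Necessity.* We treat three cases.

(Case 1) Let $\nu\xi\le1$. We use the problem of Lemma 5.2 with the additional constraint $f_2=z-1\le0$. The two constraint gradients are independent everywhere, so A1 holds.

Let $0<y\le1/2$ and $(z,s)\in B_y$, and consider the data $f_1=s$, $g_0=(y,-1)$, $g_1=(0,1)$. Then $D_1=0$, $D_2=(1-z)^p$, $\pi=(1,-y/(1+D_2))$ and $y/4\le\rho\le3y$. The direction is $-(Z_y,S_y)$, where
$$Z_y=\frac{\rho^\xi(1+\rho+yD_2)+rs}{1+D_2},\qquad S_y=\rho^{1+\xi}+rs.$$
Since $s\le y^{1+1/\nu}\le y^{1+\xi}$, Lemma 5.2 applies with $t_y=(y/4)^\xi/2$.

At each $x^k$, the trial steps larger than $\lambda_k$ are rejected by part (iii) of that lemma. The step $\lambda_k$ keeps $f_2<0$ and passes the other tests by part (ii). Hence the run never enters $X^+$.

In the remaining cases we may assume $\nu\xi>1$, and so $\xi>1$.

(Case 2) Let $r\le1$. Take $n=1$, $f_0=-x$ and the single inequality $f_1=e^x-1\le0$. For small $x>0$ we have $\rho\le\psi$ and
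$$0<-d=e^{-x}(\rho^{1+\xi}+r\psi)\le1-e^{-x}+O(x^{1+\xi})<x.$$
A run from a small positive point therefore decreases and stays positive.

(Case 3) Let $\chi:=p(1+\xi)\le1$. Consider the linear program
$$\min\ -x_1-ax_2\quad\text{s.t.}\quad x_1\le0,\ x_2\le0,$$
with $a>0$. At $x=(u,-t)$ with $0\le u\le t$ and $t>0$, the direction has components
$$d_1=-\rho^{1+\xi}-ru,\qquad d_2=\frac{\rho^\xi((a+1)t^p-\rho)-ru}{1+t^p}.$$
Since $p<1$, we have $\rho=(b+o(1))t^p$ as $t\downarrow0$, uniformly in $u$, where $b=a/(a+2)$. Put $R=b^\xi(a+1-b)$ and $\eta=(1+r)/R$. The number $R$ is continuous in $a$ and tends to infinity with $a$. For small $t$,
$$0<-d_1\le\eta Rt^\chi,\qquad |d_2-Rt^\chi|\le\eta Rt^\chi.\tag{6.2}$$

Suppose that $u>0$ and a power $\lambda$ of $\beta$ satisfies
$$\beta t<\lambda d_2<t.\tag{6.3}$$
Then Algorithm A takes the step $\lambda$. Indeed, every larger trial step violates $x_2\le0$, while $\lambda$ passes all tests by linearity. It remains to find an infinite orbit satisfying (6.3) with $0<u_k\le t_k$.

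First let $\chi<1$. For powers $\lambda_k$ of $\beta$, put $T_k=(\lambda_kR)^{1/(1-\chi)}$. On the product of the rectangles $[0,T_k/2]\times[T_k/2,2T_k]$, consider the map with $k$-th component
$$(u_{k+1}-\lambda_kd_1,\ t_{k+1}+\lambda_kd_2),$$
where $d$ is evaluated at $(u_k,-t_k)$. By (6.2), its two entries lie in
$$(0,\ T_{k+1}/2+2\eta T_k]\quad\text{and}\quad[(1-\eta)2^{-\chi}T_k,\ 2T_{k+1}+(1+\eta)2^\chi T_k].$$
Choose $a$ large, and then choose the $\lambda_k$ so that $T_0$ and all ratios $T_{k+1}/T_k$ are small. The map is then a continuous self-map, and $t_{k+1}<(1-\beta)t_k$ throughout the product. A fixed point is the required orbit.

Now let $\chi=1$. Choose a large $a$ for which $\lambda R=(1+\beta)/2$ with $\lambda$ a power of $\beta$. Then $\eta\le1/2$, and (6.2) implies (6.3). Fix a small $t_0$. Given $(w_k)\in[0,1]^{\mathbb N}$, define $t_{k+1}=t_k-\lambda d_2^k$, where $d^k$ is evaluated at $(w_kt_k,-t_k)$. Put
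$$w_k'=-\frac{\lambda}{t_k}\sum_{i\ge k}d_1^i.$$
By (6.2), $0<-d_1^i\le d_2^i$, so $0<w_k'\le1$. Since $t_i\le(1-\beta)^it_0$, the series converges uniformly, and the map $w\mapsto w'$ is continuous. At a fixed point, $u_k=w_kt_k$ is positive and satisfies $u_{k+1}=u_k+\lambda d_1^k$. This is the required orbit. □

**Corollary 6.2.** *On the problem (5.2), Algorithm A satisfies $N(\varepsilon)\ge\gamma\varepsilon^{-\xi\min\{p,1\}}$ for small $\varepsilon$. Whenever it has property $(E_\nu)$, this exponent is larger than $1/2$, and hence larger than $\kappa$.*

*Proof.* The case $\xi=0$ is trivial. At a point of $\Omega$ we have $\rho\le z^2+2|s|^p$, and the next first coordinate is $(1-\lambda\rho^\xi)z$. Along the run from $(4\sqrt\varepsilon,0)$, descent gives $\rho\le C\varepsilon^{\min\{p,1\}}$. Halving $z$ therefore takes at least $\gamma\varepsilon^{-\xi\min\{p,1\}}$ iterations. Finally, (6.1) implies $\xi\min\{p,1\}>\xi/(1+\xi)>1/2$. □
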